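\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\err}{\operatorname{err}}

\title{Worst-Case Learning from Destructive Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every observation damages the object being observed, how many observations are worth making? This article answers the question for the worst-case estimation of linear functionals in the multilevel model of Foucart and Hengartner. The object starts within distance $\eps_0$ of an $n$-dimensional space and moves by at most $\eps$ after each observation. It is observed through functionals picked from a prescribed dictionary. For $\eps_0\le n\eps$ and $N\ge Cn$, we determine, up to absolute constants, the largest possible ratio between the optimal error with $N$ observations and the optimal error with unlimited observations. Its order is $1+n/\log(N/n)$ over real Banach spaces and $1+\sqrt n/\log(N/n)$ over real Hilbert spaces. The budgets that guarantee near-optimality for all dictionaries are therefore $\exp(\Theta(n))$ and $\exp(\Theta(\sqrt n))$, respectively. In a fixed Banach space, a subexponential budget gives this guarantee if and only if the space is superreflexive.
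\end{abstract}

\section{Introduction}

Some measurements alter what they measure: drawing a sample stirs a fluid, and irradiating a specimen degrades it. Each measurement then brings new information while making all later ones less reliable. The experimenter has to decide what to measure, in which order, and when to stop.

The multi-fidelity framework of Foucart and Hengartner \cite{FH} provides a worst-case language for this situation. It features a chain of objects $f_0,f_1,f_2,\ldots$, with prior assumptions on $f_0$ and on the differences $f_{t-1}-f_t$. Given the observations made at each level, they construct an optimal estimator of a linear functional $Q(f_0)$. They also name destructive observations as a possible application of their two-level results. If every observation is destructive, then every observation opens a new level, and the number of levels is for the experimenter to choose.

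In mathematical terms, let $f_0$ be close to a space of dimension $n$. Let $E_N$ be the smallest worst-case error for estimating $Q(f_0)$ from $N$ destructive observations, and let $E_\infty=\inf_N E_N$. We ask how large $N$ must be to ensure that $E_N$ is comparable to $E_\infty$.

It is tempting to answer that $N\approx n$ is enough. There are only $n$ parameters to identify, and each further observation causes further damage. This answer is correct for the integration of continuous functions from point values. In general, we show that no polynomial in $n$ is enough, even for point evaluations in a reproducing kernel Hilbert space. Nevertheless, there is a sufficient budget that depends neither on the dimension of the ambient space nor on the number or conditioning of the available functionals. We find the sharp tradeoff between budget and error. To our knowledge, this question has not been considered before. The closest work falls in three groups.

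\textit{Sparse optimal estimators.}
Elfving's theorem \cite{Elf} implies that $n$ distinct design points suffice to estimate a linear functional optimally in an $n$-parameter regression. In Optimal Recovery, a similar sparsity comes from the $\ell_1$-programs of \cite{DFPW}. It is carried over to the multi-fidelity model in the discussion following \cite[Corollary 3]{FH}. These results rely on an error that is a sum of separate contributions from the observations. In our setting the error involves norms of partial sums, so the contributions interact.

\textit{Run orders under drift.}
Statisticians have studied how to order experiments in the presence of a time trend \cite{TV}, and how to intersperse calibration standards under autocorrelated errors \cite{LTI}. There, the drift is a scalar added to the response. Here, the whole object drifts adversarially, and we seek bounds that hold for all dictionaries.

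\textit{Rounding and rearranging vectors.}
Our upper bounds use the floating-variable method behind the theorems of Grinberg--Sevastyanov \cite{GS} and Beck--Fiala \cite{BF}. We control variances in the spirit of Bansal's rounding \cite{Ban}. The additional ingredient is to spread the work over many time scales, which is what produces the factor $\log(N/n)$.

\section{Setting, Question, and Overview of the Results}

Let $F$ be a real Banach space with dual $X=F^*$. An \emph{instance} in $F$ consists of a subspace $\cV\subseteq F$ of dimension $n\ge1$, a nonempty dictionary $\cD\subseteq X$, a quantity of interest $Q\in X$, and parameters $\eps_0\ge0$ and $\eps>0$. The model is
\begin{equation}\label{Model}
{\rm dist}(f_0,\cV)\le\eps_0,\qquad \|f_{t-1}-f_t\|\le\eps\quad (t\ge1).
\end{equation}
A \emph{schedule} is a list $\lambda_0,\ldots,\lambda_{N-1}\in\cD$, with repetitions allowed. It produces the data $y_t=\lambda_t(f_t)$. We set
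$$
E_N=\inf_{\lambda_0,\ldots,\lambda_{N-1}\in\cD}\ \inf_{\Delta:\R^N\to\R}\ \sup_{(f_t)\text{ as in }\eqref{Model}}|Q(f_0)-\Delta(y)|,
\qquad E_\infty=\inf_N E_N .
$$
To avoid infinite errors, we assume that $Q_{|\cV}$ is a linear combination of the $\lambda_{|\cV}$, $\lambda\in\cD$.

The problem has a convenient geometric form. A \emph{path} is a finitely supported sequence $r=(r_t)_{t\ge0}$ in $X$ whose \emph{increments} $r_t-r_{t+1}$ are real multiples of elements of $\cD$. It has length at most $N$ if $r_t=0$ for all $t\ge N$. It is \emph{feasible} if $(Q-r_0)_{|\cV}=0$. We write
$$
\cost(r)=\sum_{t\ge0}\|r_t\|,\qquad \err(r)=\eps_0\|Q-r_0\|+\eps\sum_{t\ge1}\|r_t\|.
$$
The following is the special case of \cite[Theorems 1 and 2]{FH} with one observation per level.

\begin{prop}\label{PropPath}
The error $E_N$ is the infimum of $\err(r)$ over all feasible paths of length at most $N$.
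\end{prop}

\begin{proof}
The model is symmetric and convex. By Smolyak's theorem (see \cite[Theorem 4.7]{NW}), it suffices to consider linear maps $\Delta(y)=\sum_t a_ty_t$. With $r_t=\sum_{i\ge t}a_i\lambda_i$, summation by parts gives
$$
Q(f_0)-\Delta(y)=(Q-r_0)(f_0)+\sum_{t\ge1}r_t(f_{t-1}-f_t).
$$
The supremum of its absolute value under \eqref{Model} is $\err(r)$ if $r$ is feasible, and is infinite otherwise.
\end{proof}

Throughout, $c$ and $C$ denote positive absolute constants, subscripts indicate any dependence on parameters, and
$$
\nu:=\max\{n,\lceil\eps_0/\eps\rceil\}.
$$
Thus $\nu=n$ whenever $\eps_0\le n\eps$. We treat three scenarios.

In the first scenario (Section \ref{SecBan}), $F$ is any Banach space. We prove that
$$
E_N\le C\Big(1+\frac{n}{\log(N/\nu)}\Big)E_\infty\qquad\text{for }N\ge C\nu .
$$

In the second scenario (Section \ref{SecHil}), $F$ is a Hilbert space. For every $\delta\in(0,1]$, we prove that
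$$
E_N\le \Big(1+\delta+C_\delta\frac{\sqrt n}{\log(N/\nu)}\Big)E_\infty\qquad\text{for }N\ge C_\delta\nu .
$$
When $\nu=n\ge2$, both bounds are attained up to constants for each such $N$. The examples depend on $n$ and $N$. They consist in estimating the sum of a function on a finite set from point evaluations.

In the third scenario (Section \ref{SecSup}), the space $F$ is fixed. We show that superreflexivity separates the spaces with subexponential budgets from those with exponential budgets.

The two rates can be understood as follows. A budget $N$ offers about $k=\log(N/n)$ time scales. We cut a long path into pieces at each scale and retain about $n/k$ pieces per scale. Each retained piece leaves a residue, and only residues from comparable scales interact significantly. This gives the loss $n/k$. In a Hilbert space, the residues can be made to add up like $\sqrt{n/k}$. Moreover, at most scales, they can be shrunk by a further factor $\sqrt k$. This gives the loss $\sqrt n/k$.

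\section{Shortening a Path, and an Obstruction to Shortening}\label{SecTools}

This section isolates the two tools shared by the three scenarios. Proposition \ref{PropShort} will give all the upper bounds, and Proposition \ref{PropObs} all the lower bounds.

\begin{defn}
An \emph{$(L,\alpha,\beta)$-splitting} of a path $z$ is a finite family $\cU$ of paths of length at most $2L$ such that
$$
\sum_{u\in\cU}u_0=z_0,\qquad \sum_{u\in\cU}\cost(u)\le\alpha\cost(z),\qquad L\sum_{u\in\cU}\|u_0\|\le\beta\cost(z).
$$
Let $K,k\ge1$ be integers, and let $\alpha\ge1$ and $\beta>0$. We say that \emph{property ${\rm P}(K,k,\alpha,\beta)$} holds if the following is true for every integer $\ell\ge1$. With
\begin{equation}\label{Scales}
L_j=K(2K)^j\ell,\qquad j=0,\ldots,2k-1,
\end{equation}
every path whose first $2L_{2k-1}$ terms are equal has an $(L_j,\alpha,\beta)$-splitting for all but at most $k/2$ indices $j$.
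\end{defn}

Given $k$, we use the notation
$$
s=\lceil n/k\rceil,\qquad
\gamma=\begin{cases}s^{-1/2}&\text{if $X$ is a Hilbert space,}\\ 1&\text{otherwise.}\end{cases}
$$

\begin{prop}\label{PropShort}
Suppose that ${\rm P}(K,k,\alpha,\beta)$ holds, and let $D=160K^32^K$. If $N\ge D^k\nu$, then
$$
E_N\le\big[\alpha(1+54/K)+400K\beta\gamma s\big]E_\infty .
$$
\end{prop}

The proof requires a way to retain few pieces while keeping control of every scale separately.

\begin{lem}\label{LemSel}
Let $\cU_j$, $j\in\cJ$, be $k$ finite families of paths. Put $x_j=\sum_{u\in\cU_j}u_0$, and let $G_j\ge\sum_{u\in\cU_j}\|u_0\|$. There are ordered lists $\cU_j'$, each made of $n_j$ positive multiples of members of $\cU_j$, such that:
\begin{enumerate}[(a)]
\item $\sum_j n_j\le 10ks$;
\item $\sum_j\sum_{u\in\cU_j'}u_0$ agrees with $\sum_jx_j$ on $\cV$, and the total cost of the lists is at most the total cost of the families;
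\item the sum of the $u_0$ over any terminal segment of $\cU'_j$ has norm at most $\|x_j\|+3\gamma G_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Discard the paths with $u_0=0$. By replacing a path with several equal fractions of itself, we may assume that $b_u:=\|u_0\|\le G_j/s$ for all $u\in\cU_j$. Write $\hat u=u/b_u$. Consider the vectors $\xi=(\xi_u)$, with $0\le\xi_u\le G_j/s$ for $u\in\cU_j$, that satisfy the $n+k+1$ linear equations
\begin{equation}\label{LinEq}
\sum_u(\xi_u-b_u)(\hat u_0)_{|\cV}=0,\qquad
\sum_u(\xi_u-b_u)\cost(\hat u)=0,\qquad
\sum_{u\in\cU_j}(\xi_u-b_u)=0\quad(j\in\cJ).
\end{equation}
In the Hilbert case, we also require that
$$
\Psi_j(\xi):=\Big\|\sum_{u\in\cU_j}(\xi_u-b_u)\hat u_0\Big\|^2-2\sum_{u\in\cU_j}\xi_u^2\le0\qquad(j\in\cJ).
$$
The vector $b$ meets all these conditions. Call a coordinate \emph{free} if it lies strictly between its two bounds. Among the vectors meeting the conditions, take $\xi$ with the smallest number $d$ of free coordinates.

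We claim that $d\le2(n+2k+1)$. Suppose otherwise. In the general case, choose a vector $v\ne0$ that is supported on the free coordinates and solves the homogeneous version of \eqref{LinEq}. In the Hilbert case, we choose $v$ more carefully. For each $j$, consider the Gram matrix of the unit vectors $\hat u_0$ with $u\in\cU_j$ free. These matrices have total trace $d$, so their eigenspaces with eigenvalues at most $2$ have total dimension at least $d/2>n+2k+1$. The direct sum of these eigenspaces therefore contains some $v\neq0$ that solves the homogeneous equations and is orthogonal to the $k$ gradients $\nabla\Psi_j(\xi)$. Each function $\tau\mapsto\Psi_j(\xi+\tau v)$ is then a concave quadratic with zero derivative at $0$, so it stays nonpositive. In both cases, we can move along $v$ until a free coordinate reaches a bound. This contradicts the minimality of $d$.

Let $\cU_j'$ consist of the paths $\xi_u\hat u$ with $u\in\cU_j$ and $\xi_u>0$. Property (b) follows from \eqref{LinEq}. Since $\sum_{u\in\cU_j}\xi_u\le G_j$, at most $s$ coordinates in each family equal their upper bound. Hence $\sum_jn_j\le ks+2(n+2k+1)\le10ks$, which is (a). In the general case, (c) follows from the triangle inequality.

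In the Hilbert case, let $h_1,\ldots,h_{n_j}$ be the initial terms of the paths in $\cU_j'$, and let $x_j'$ be their sum. We have $\sum_i\|h_i\|^2=\sum_{u\in\cU_j}\xi_u^2\le G_j^2/s$. Thus $\Psi_j(\xi)\le0$ gives $\|x'_j\|\le\|x_j\|+\sqrt2\gamma G_j$. We build the list from its end by the classical greedy rule. The vectors $h_i'=h_i-x_j'/n_j$ sum to zero. If those chosen so far have sum $w$, then some remaining one satisfies $\langle w,h_i'\rangle\le0$, and we choose it next. At every stage, $\|w\|^2\le\sum_i\|h_i'\|^2\le\sum_i\|h_i\|^2\le\gamma^2G_j^2$. Every terminal sum of the $h_i$ therefore has norm at most $\|x_j'\|+\gamma G_j$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropShort}]
Let $r$ be a feasible path of any length, and put $S=\sum_{t\ge1}\|r_t\|$. We will keep the beginning of $r$ and replace the rest with a few inserted pieces. Take $\ell=\lceil\nu/s\rceil$ in \eqref{Scales}, so that $\nu\le s\ell\le2\nu$, and set
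$$
R_j=KsL_j,\qquad M=20KksL_{2k-1}.
$$
Then $\nu\le R_j\le M/2$ for all $j$, and
$$
2^{K+1}M\le 20k\,2^K(2K)^{2k+1}\nu\le D^k\nu\le N .
$$

\emph{The cut.} On one of the $K$ intervals $[2^iM,2^{i+1}M)$, $0\le i<K$, the norms $\|r_t\|$ sum to at most $S/K$. Let $T$ minimize $\|r_t\|$ on this interval. Then
\begin{equation}\label{Cut}
M\le T,\qquad T+M\le N,\qquad T\|r_T\|\le2S/K .
\end{equation}
Let $z$ be the path made of $2L_{2k-1}$ copies of $r_T$ followed by $r_{T+1},r_{T+2},\ldots$. It satisfies
$$
\cost(z)\le\sum_{t\ge T}\|r_t\|+2S/K\le3S .
$$

\emph{The scales.} The intervals $[R_j,2R_j)$ are disjoint. Hence the norms $\|r_t\|$ sum to more than $2S/k$ on at most $k/2$ of them. We can therefore find a set $\cJ$ of $k$ indices such that, for each $j\in\cJ$, the path $z$ has an $(L_j,\alpha,\beta)$-splitting and
\begin{equation}\label{Insert}
\|r_{t_j}\|\le\frac{2S}{kR_j}\qquad\text{for some }t_j\in[R_j,2R_j).
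\end{equation}
Let $\cU_j$ be this splitting with all its members divided by $k$. Lemma \ref{LemSel} applies with $x_j=r_T/k$ and $G_j=3\beta S/(kL_j)$, and produces lists $\cU'_j$.

\emph{The new path.} Write down the increments $r_t-r_{t+1}$ for $0\le t<T$. Just before the increment of index $t_j$, insert the increments of the paths in $\cU_j'$, one path after another, using $2L_j$ increments for each path. Let $r'$ be the path with the resulting list of increments. By (a), at most $M$ increments were inserted, so $r'$ has length at most $T+M\le N$. By (b), $r'_0$ and $r_0$ agree on $\cV$, so $r'$ is feasible.

\emph{Its error.} The term $r'_t$ is the sum of the increments in positions $t$ and later. We divide it into three parts and sum the norms of each part over $t\ge1$.

The first part comes from the original increments. It equals $r_\tau-r_T$, where $\tau$ is the index of the first original increment in position $t$ or later. By \eqref{Cut}, \eqref{Insert}, and (a), it contributes at most
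$$
\sum_{1\le t<T}\|r_t\|+(T+M)\|r_T\|+\sum_{j\in\cJ}2n_jL_j\|r_{t_j}\|
\le\sum_{1\le t<T}\|r_t\|+\frac{44S}{K}.
$$

The second part comes from the inserted path containing position $t$, if there is one. It contributes the total cost of the lists. By (b), this is at most
$$
\alpha\cost(z)\le\alpha\sum_{t\ge T}\|r_t\|+\frac{2\alpha S}{K}.
$$

The third part comes from the inserted paths that begin after position $t$. By (c), those in $\cU_j'$ add up to a vector of norm at most $\|r_T\|/k+3\gamma G_j$. This vector is nonzero for at most $2R_j+2\sum_{i\le j}n_iL_i$ values of $t$, and also for at most $T+M$ values of $t$.

Finally, (c) gives $\eps_0\|r'_0-r_0\|\le\eps\nu\big(2\|r_T\|+3\gamma\sum_jG_j\big)$. This quantity divided by $\eps$, plus the contribution of the third part, is at most
\begin{align*}
(T+M+2\nu)\|r_T\|+3\gamma\sum_{j\in\cJ}G_j\Big(3R_j+2\sum_{i\le j}n_iL_i\Big)
&\le\frac{8S}{K}+\frac{9\beta\gamma S}{k}\Big(3Kks+4\sum_{i\in\cJ}n_i\Big)\\
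&\le \frac{8S}{K}+400K\beta\gamma sS .
\end{align*}
Here we used $\sum_{j\ge i}L_i/L_j\le2$. Adding everything and using $\alpha\ge1$, we obtain
$$
\err(r')\le\eps_0\|Q-r_0\|+\big[\alpha(1+54/K)+400K\beta\gamma s\big]\eps S .
$$
The result follows from Proposition \ref{PropPath} by taking the infimum over $r$.
\end{proof}

We now describe the instances used for the lower bounds. Given $n\ge2$ and $N\ge2n$, put
\begin{equation}\label{LowPar}
k=\lceil\log_2(N/n)\rceil+4,\qquad m=4^{k+1}.
\end{equation}
Note that $k\le C\log(N/n)$. Divide $\cX=\{1,\ldots,nm\}$ into consecutive \emph{cells} $\cX_1,\ldots,\cX_n$ of size $m$. Let $\cD=\{e_x:x\in\cX\}$ be a linearly independent family in $X$, and identify $a\in\R^{\cX}$ with $\sum_xa_xe_x$. By linear independence, there are $v_1,\ldots,v_n\in F$ with $e_x(v_i)=1$ for $x\in\cX_i$ and $e_x(v_i)=0$ otherwise. We take
$$
\cV={\rm span}\{v_1,\ldots,v_n\},\qquad Q=\sum_{x\in\cX}e_x .
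$$
Let $\Sigma_i(a)$ be the sum of the entries of $a$ in $\cX_i$, and let $d_i(a)$ be the number of nonzero ones. A path $r$ is then feasible exactly when $\Sigma_i(r_0)=m$ for all $i$.

\begin{prop}\label{PropObs}
In such an instance, $E_\infty>0$ for all $\eps_0\ge0$ and $\eps>0$. Suppose further that $n\ge8$ and that, for some $H,\Gamma>0$ and $p\in[1,\infty)$,
\begin{align}
\|e_x+e_{x+1}+\cdots+e_{nm}\|&\le H&&\text{for all }x\in\cX,\label{H1}\\
\Big(\sum_{i:\,0<d_i(a)\le m/4}\Big|\frac{\Sigma_i(a)}{d_i(a)}\Big|^p\Big)^{1/p}&\le\Gamma\|a\|&&\text{for all }a\in\R^{\cX}.\label{H2}
\end{align}
Then
$$
E_N\ge\frac{1}{48\,\Gamma H}\Big(\frac nk\Big)^{1/p}E_\infty .
$$
\end{prop}

\begin{proof}
For any feasible path, $r_1$ differs from $r_0$ in at most one entry. Hence $r_1(v_i)=m$ for some $i$, and $E_\infty\ge\eps m/\max_i\|v_i\|>0$. The path that observes all the points in order has $r_t=e_{t+1}+\cdots+e_{nm}$ and $r_0=Q$. By \eqref{H1}, it shows that $E_\infty\le\eps nmH$.

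Now let $r$ be a feasible path of length at most $N$. Put $S=\sum_{t\ge1}\|r_t\|$ and $h=\lfloor n/8\rfloor\ge n/16$. For $j=0,\ldots,k$, let $t_j$ minimize $\|r_t\|$ on $[2^jh,2^{j+1}h)$. Then
\begin{equation}\label{Dyad}
\sum_{j=0}^k2^jh\|r_{t_j}\|\le S,\qquad t_0<n/4,\qquad t_k\ge N .
\end{equation}
For $j<k$, the vector $a^j=r_{t_j}-r_{t_{j+1}}$ has at most $2^{j+2}h$ nonzero entries. The numbers $\rho_{ij}=d_i(a^j)/(2^{j+2}h)$ therefore satisfy $\sum_i\rho_{ij}\le1$.

Call a cell $\cX_i$ \emph{good} if $r_0-r_{t_0}$ vanishes on it and $\sum_j\rho_{ij}\le4k/n$. Each condition fails for at most $n/4$ cells, so at least $n/2$ cells are good. Since $r_{t_k}=0$, a good cell satisfies
$$
m=\Sigma_i(r_{t_0})=\sum_{j<k}\Sigma_i(a^j),\qquad d_i(a^j)\le\frac{4k}{n}2^{k+1}h\le k2^k\le\frac m4 .
$$
For fixed $j$, the vector $(\rho_{ij})_{i\text{ good}}$ has $\ell_1$-norm at most $1$ and $\ell_\infty$-norm at most $4k/n$. Its norm in the dual of $\ell_p$ is thus at most $(4k/n)^{1/p}$. H\"older's inequality, \eqref{H2}, and \eqref{Dyad} now give
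\begin{align*}
\frac{nm}{2}&\le\sum_{j<k}2^{j+2}h\sum_{i\text{ good},\ d_i(a^j)>0}\rho_{ij}\frac{|\Sigma_i(a^j)|}{d_i(a^j)}\\
&\le\Gamma\Big(\frac{4k}{n}\Big)^{1/p}\sum_{j<k}2^{j+2}h\big(\|r_{t_j}\|+\|r_{t_{j+1}}\|\big)
\le6\,\Gamma\Big(\frac{4k}{n}\Big)^{1/p}S .
\end{align*}
Hence $E_N\ge\eps nm(n/k)^{1/p}/(48\Gamma)$. Comparing with $E_\infty\le\eps nmH$ completes the proof.
\end{proof}

\section{Near-Optimal Estimation in Banach Spaces}\label{SecBan}

We begin with the scenario in which nothing is known about the norm.

\begin{thm}\label{ThmBan}
(i) For every instance in a real Banach space and every $N\ge C\nu$,
$$
E_N\le C\Big(1+\frac{n}{\log(N/\nu)}\Big)E_\infty .
$$
(ii) Let $n\ge2$ and $N\ge2n$. There is a normed space $F$ of functions on a finite set, partitioned into $n$ cells, with the following property. If $\cV$ consists of the functions that are constant on each cell, $\cD$ consists of the point evaluations, and $Q$ is the sum of all values, then, for all $\eps_0\ge0$ and $\eps>0$,
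$$
E_N\ge c\Big(1+\frac{n}{\log(N/n)}\Big)E_\infty>0 .
$$
\end{thm}

\begin{proof}[Proof of Part (i)]
Let $z$ be a path whose first $2L$ terms are equal. For each integer $a\ge0$, define $u^a_t=(z_{a+t}-z_{a+L})/L$ for $0\le t\le L$, and $u^a_t=0$ for $t>L$. These are paths, and only finitely many are nonzero. By telescoping, $\sum_au_0^a=L^{-1}\sum_{a<L}z_a=z_0$. For each $t<L$, we have $\sum_a\|u^a_t\|\le2\cost(z)/L$. Hence the $u^a$ form an $(L,2,2)$-splitting, and ${\rm P}(1,k,2,2)$ holds for every $k$. We apply Proposition \ref{PropShort} with $k=\lfloor\log(N/\nu)/\log D\rfloor$ and use $\gamma s\le1+n/k$.
\end{proof}

\begin{proof}[Proof of Part (ii)]
With the notation of \eqref{LowPar}, equip $F=\R^{\cX}$ with the norm
$$
\|f\|=\max_{x\in\cX}|f(x)+f(x+1)+\cdots+f(nm)| .
$$
If $f$ is read as a mass distribution, then an observation changes the mass to the right of any point by at most $\eps$. Let $e_x$ be the evaluation at $x$. Summation by parts shows that the dual norm is
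\begin{equation}\label{TV}
\|a\|=|a_1|+\sum_{x<nm}|a_{x+1}-a_x| .
\end{equation}
Thus \eqref{H1} holds with $H=1$. If $0<d_i(a)\le m/4$, then $a$ has a zero in $\cX_i$. Consequently $|\Sigma_i(a)|/d_i(a)\le\max_{x\in\cX_i}|a_x|$ is at most the variation of $a$ within $\cX_i$. This gives \eqref{H2} with $p=\Gamma=1$. Proposition \ref{PropObs} and the trivial bound $E_N\ge E_\infty$ give the result. The trivial bound alone covers $n<8$.
\end{proof}

\begin{rk}
Three comments clarify the scope of this theorem.
\begin{enumerate}[a)]
\item Particular instances can be much easier. Let $F$ be the space of continuous functions on a compact set, let $\cD$ consist of point evaluations, and let $Q$ be integration against an atomless measure. Moving all the weight given to a point onto its first occurrence does not increase any $\|r_t\|$. For distinct points, $\err(r)=\eps_0\|Q\|+\sum_t(\eps_0+t\eps)|a_t|$, as in \cite[Corollary 3]{FH}. Under $n$ linear constraints, this has an $n$-sparse minimizer. Skipping the unused observations only lowers the weights, so $E_n=E_\infty$.
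\item A general budget must depend on $\eps_0/\eps$. Take $F=\ell_2^{2N}$, with $\cD$ the coordinate functionals, $Q$ their sum, and $\cV$ a coordinate axis. Then $E_N\ge\eps_0\sqrt N$ and $E_\infty\le\eps(2N)^{3/2}$, so $E_N/E_\infty\ge\eps_0/(3\eps N)$.
\item Choosing the observations adaptively does not change $E_N$. This is the standard argument (see \cite{NW}): a deterministic adaptive method has error at least the supremum of $|Q(f_0)|$ over the objects that give it zero data. By Smolyak's theorem, this supremum is the optimal error for the fixed schedule that the method follows on zero data.
\end{enumerate}
\end{rk}

\section{Near-Optimal Estimation in Hilbert Spaces}\label{SecHil}

In the second scenario, $n$ improves to $\sqrt n$, while the power of the logarithm stays the same.

\begin{thm}\label{ThmHil}
(i) Let $\delta\in(0,1]$. For every instance in a real Hilbert space and every $N\ge C_\delta\nu$,
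$$
E_N\le\Big(1+\delta+C_\delta\frac{\sqrt n}{\log(N/\nu)}\Big)E_\infty .
$$
(ii) Let $n\ge2$ and $N\ge2n$. There is a Hilbert space of functions on a finite set, with $\cV$, $\cD$, and $Q$ as in Theorem \ref{ThmBan}(ii), such that, for all $\eps_0\ge0$ and $\eps>0$,
$$
E_N\ge c\Big(1+\frac{\sqrt n}{\log(N/n)}\Big)E_\infty>0 .
$$
\end{thm}

In particular, $\nu\exp(C_\delta\sqrt n)$ observations always come within a factor $1+\delta$ of $E_\infty$. Conversely, for any fixed $\Lambda\ge1$ and all large $n$, guaranteeing a factor $\Lambda$ requires at least $n\exp(c\sqrt n/\Lambda)$ observations.

For Part (i), we replace the abrupt cuts of Section \ref{SecBan} with gradual ones. We then find good scales by telescoping, much as in Pisier's martingale inequalities \cite{Pis}. With Section \ref{SecSup} in mind, we allow any norm on $X$ that satisfies, for some $q\in[2,\infty)$ and $\kappa\in(0,1]$,
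\begin{equation}\label{Conv}
\Big\|\frac{x+y}{2}\Big\|^q+\kappa\Big\|\frac{x-y}{2}\Big\|^q\le\frac{\|x\|^q+\|y\|^q}{2}\qquad(x,y\in X).
\end{equation}
Hilbert norms satisfy this with $q=2$ and $\kappa=1$.

\begin{lem}\label{LemSoft}
Assume \eqref{Conv}, and assume that either $X$ is a Hilbert space or $K=1$. Then, for every $k\ge1$, property ${\rm P}(K,k,\alpha,\beta)$ holds with
$$
\alpha=1+13K^{-1/2}+\omega,\qquad\beta=2\omega,\qquad\text{where }\omega=C_{q,\kappa}\,k^{-1/q}.
$$
\end{lem}

\begin{proof}
Let $z$ be a path whose first $2L_{2k-1}$ terms are equal, and put $\eta=K^{-1/2}$. The space $X\oplus_q\R$ also satisfies \eqref{Conv}. In this space, consider the points $\tilde z_t=(z_t,\eta\|z_t\|)$, which have norm at most $(1+\eta)\|z_t\|$. For integers $a\ge0$ and $b\ge1$, let $P_b(a)$ be the point of least norm in the convex hull of $\{\tilde z_t:a\le t<a+b\}$. The function
$$
A(b)=\sum_{a\ge0}\|P_b(a)\|
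$$
is nonincreasing, and $A(1)\le2\cost(z)$. Since $2L_j=L_{j+1}/K$, the differences $A(L_j/K)-A(2L_j)$ telescope. So all but at most $k/2$ indices $j$ satisfy
\begin{equation}\label{GoodScale}
A(b)-A(2L)\le 2A(1)/k,\qquad\text{where }L=L_j,\quad b=L_j/K .
\end{equation}
We fix such an index and construct the splitting.

Let $i\in\{0,L\}$, and write $P=P_{2L}(a)$ and $P'=P_b(a+i)$. The midpoint of $P$ and $P'$ lies in the convex hull defining $P$, so its norm is at least $\|P\|$. By \eqref{Conv},
$$
\|P'-P\|^q\le\frac{2^{q-1}}{\kappa}\big(\|P'\|^q-\|P\|^q\big)\le\frac{2^{q-1}q}{\kappa}\|P'\|^{q-1}\big(\|P'\|-\|P\|\big).
$$
We take $q$th roots and sum over $a$. H\"older's inequality and \eqref{GoodScale} give, for a suitable $C_{q,\kappa}$,
\begin{equation}\label{Close}
\sum_{a\ge0}\|P_b(a+i)-P_{2L}(a)\|\le\omega\cost(z),\qquad i\in\{0,L\}.
\end{equation}

Write $P_b(a)=\bE\,\tilde z_{\sigma_a}$, where $\sigma_a$ is a random index in $[a,a+b)$. Let $p(a)=\bE\, z_{\sigma_a}$ be its first component. For $t\ge0$, define
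$$
w^a_t=\bE\, z_{\max\{a+t,\sigma_a\}}-\bE\, z_{\max\{a+t,\sigma_{a+L}\}} .
$$
Then $w^a_t=0$ for $t\ge L+b$, and
$$
w^a_t-w^a_{t+1}=\big[\mathbb P(\sigma_a\le a+t)-\mathbb P(\sigma_{a+L}\le a+t)\big](z_{a+t}-z_{a+t+1}).
$$
So each $u^a=w^a/L$ is a path of length at most $2L$, and only finitely many are nonzero. Since $w_0^a=p(a)-p(a+L)$, telescoping and \eqref{Close} give
$$
\sum_au^a_0=\frac1L\sum_{a<L}p(a)=z_0,\qquad L\sum_a\|u_0^a\|\le2\omega\cost(z).
$$

It remains to bound the total cost. The second component of $P_b(a)$ is $\eta\,\bE\|z_{\sigma_a}\|$, so $\bE\|z_{\sigma_a}\|\le\|P_b(a)\|/\eta$. For every $t$, it follows that
\begin{equation}\label{Crude}
\sum_a\|w^a_t\|\le2\cost(z)+2A(b)/\eta\le6\cost(z)/\eta .
\end{equation}
We use this for the $2b$ values of $t$ in $[0,b)\cup[L,L+b)$.

The remaining values $b\le t<L$ occur only if $K>1$, in which case $X$ is a Hilbert space and we work with $q=2$. For these values, $w^a_t=z_{a+t}-p(a+L)$. In a Hilbert space, the point $P$ of least norm in a convex set satisfies $\|y-P\|\le\|y\|$ for every $y$ in that set. Therefore
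$$
\|w^a_t\|\le\|\tilde z_{a+t}-P_b(a+L)\|\le\|\tilde z_{a+t}\|+\|P_{2L}(a)-P_b(a+L)\| .
$$
By \eqref{Close}, $\sum_a\|w_t^a\|\le(1+\eta+\omega)\cost(z)$. Combining this with \eqref{Crude} and $b/L=\eta^2$, we obtain
$$
\sum_a\cost(u^a)\le\Big(1+\eta+\omega+\frac{2b}{L}\cdot\frac6\eta\Big)\cost(z)=(1+13\eta+\omega)\cost(z),
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHil}, Part (i)]
Apply Lemma \ref{LemSoft} with $q=2$, and then Proposition \ref{PropShort} with $k=\lfloor\log(N/\nu)/\log D\rfloor$. Since $\gamma s=\sqrt s\le1+\sqrt{n/k}$, we obtain
$$
E_N\le\Big[1+\frac{C}{\sqrt K}+CK\Big(\frac1{\sqrt k}+\frac{\sqrt n}{k}\Big)\Big]E_\infty .
$$
Choose $K$, depending only on $\delta$, so that $C/\sqrt K\le\delta/2$. The result then follows from the inequality $CK/\sqrt k\le\delta/2+C^2K^2/(2\delta k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHil}, Part (ii)]
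We use the notation of \eqref{LowPar}. Each cell has size $m=2^{2k+2}$, so it carries a system of dyadic intervals. Write $a_I$ for the average of $a\in\R^{\cX}$ over a dyadic interval $I$, and $\hat I$ for the parent of $I$. Define a Hilbert norm by
$$
\|a\|^2=\sum_{i=1}^n\Big(\frac{a_{\cX_i}^2}{n}+[a]_i^2\Big),\qquad [a]_i^2=\sum_{I\subsetneq\cX_i}(a_I-a_{\hat I})^2 .
$$
The seminorm $[a]_i$ is a dyadic version of the $H^{1/2}$ seminorm. Let $F$ be $\R^{\cX}$ with the dual norm, and let $e_x$ be the evaluation at $x$.

Let $a$ be the indicator of $\{x,\ldots,nm\}$. In each of the $2k+2$ generations of parent intervals, $a$ is nonconstant on at most one interval. Each child of that interval contributes at most $1/4$ to $\|a\|^2$. Hence \eqref{H1} holds with $H=\sqrt{k+2}$.

We verify \eqref{H2} by a Calder\'on--Zygmund stopping argument. For a dyadic interval $J\subseteq\cX_i$, orthogonality of martingale differences gives
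$$
\frac1{|J|}\sum_{x\in J}(a_x-a_J)^2=\sum_{I\subsetneq J}\frac{|I|}{|J|}(a_I-a_{\hat I})^2\le\frac12[a]_i^2 .
$$
If $a$ vanishes on at least half of $J$, then the left side is at least $a_J^2/2$, so $|a_J|\le[a]_i$.

Now suppose that $0<d_i(a)\le m/4$. Consider the maximal dyadic intervals $J\subseteq\cX_i$ in which the support of $a$ has density greater than $1/4$. They are disjoint, they cover the support of $a$ in $\cX_i$, and their total size is at most $4d_i(a)$. Each has a parent in which the density is at most $1/4$, so its own density is at most $1/2$. It follows that
$$
|\Sigma_i(a)|\le\sum_J|J|\,|a_J|\le4d_i(a)[a]_i .
$$
This is \eqref{H2} with $p=2$ and $\Gamma=4$. For $n\ge8$, Proposition \ref{PropObs} gives $E_N\ge c(\sqrt n/k)E_\infty$. We conclude as before using $E_N\ge E_\infty$.
\end{proof}

\section{Subexponential Budgets and Superreflexivity}\label{SecSup}

In the last scenario, we fix $F$ and ask whether it admits a subexponential budget. Recall that a space $Y$ is \emph{finitely representable} in $X$ if every finite-dimensional subspace of $Y$ embeds in $X$ with distortion arbitrarily close to $1$. A space is \emph{superreflexive} if every Banach space finitely representable in it is reflexive. This holds for $F$ if and only if it holds for $F^*$. The spaces $L_p$ with $1<p<\infty$ are superreflexive, whereas $L_1[0,1]$ and $C[0,1]$ are not.

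\begin{thm}\label{ThmSup}
Let $F$ be a real Banach space.

\noindent(i) If $F$ is superreflexive, then there is $\theta>0$ such that, for every instance in $F$ and every $N\ge C_F\nu$,
$$
E_N\le C_F\Big(1+\frac{n}{\log^{1+\theta}(N/\nu)}\Big)E_\infty .
$$
(ii) If $F$ is not superreflexive, then there is $p\in[1,\infty)$ with the following property. For all $n\ge2$ and $N\ge2n$, one can choose $\cV$ of dimension $n$, $\cD$, and $Q$ so that, for all $\eps_0\ge0$ and $\eps>0$,
$$
E_N\ge c_F\Big(\frac{n}{\log(N/n)}\Big)^{1/p}E_\infty>0 .
$$
Consequently, $F$ is superreflexive if and only if there are a constant $\Lambda$ and budgets $N(n)=\exp(o(n))$ such that $E_{N(n)}\le\Lambda E_\infty$ for all instances in $F$ with $\eps_0\le n\eps$.
\end{thm}

The proof uses four classical results.
\begin{itemize}
\item (Pisier \cite{Pis}) A superreflexive space has an equivalent norm satisfying \eqref{Conv} for some $q$ and $\kappa$.
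\item (Maurey--Pisier \cite{MP}) Either every finite-dimensional normed space embeds in $X$ with distortion at most $2$, or $X$ has finite cotype. The latter means that, for some $p<\infty$ and $C_X$, all finite families in $X$ satisfy $(\sum_l\|x_l\|^p)^{1/p}\le C_X\,\bE\|\sum_l\pm x_l\|$, with independent uniform signs.
\item (James \cite{Jam}) If $Y$ is not reflexive, there are sequences $(y_t)$ and $(\phi_i)$ in the unit balls of $Y$ and $Y^*$ such that $\phi_i(y_t)=1/2$ for $i\le t$ and $\phi_i(y_t)=0$ for $i>t$.
\item (Brunel--Sucheston \cite{BS}) Every bounded sequence has a subsequence $(y_t)$ with the following property. For each finitely supported real sequence $b$, the quantity $\|\sum_xb_xy_{t_x}\|$ converges as $t_1\to\infty$ with $t_1<t_2<\cdots$.
\end{itemize}

\begin{proof}[Proof of Part (i)]
Give $X$ an equivalent norm satisfying \eqref{Conv}. This changes $\err(r)$ by bounded factors, and the proof of Proposition \ref{PropShort} applies to paths measured in the new norm. Lemma \ref{LemSoft} with $K=1$ gives $\alpha\le C_F$ and $\beta\le C_Fk^{-1/q}$. With $k=\lfloor\log(N/\nu)/\log D\rfloor$, the loss is thus at most $C_F(1+n/k^{1+1/q})$. We take $\theta=1/q$.
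\end{proof}

\begin{proof}[Proof of Part (ii)]
By Proposition \ref{PropObs}, it suffices to find linearly independent $e_x\in X$ satisfying \eqref{H1} and \eqref{H2}, with $H$, $\Gamma$, and $p$ depending only on $F$. If $X$ has no finite cotype, we embed the norm \eqref{TV} in $X$. So assume that $X$ has cotype $p<\infty$.

Take a nonreflexive space finitely representable in $X$, and a James sequence in it. Let $\|b\|_\circ$ be the corresponding Brunel--Sucheston limit. It satisfies
\begin{equation}\label{Sandwich}
\frac12\max_i\Big|\sum_{x\ge i}b_x\Big|\le\|b\|_\circ\le\sum_x|b_x| ,
\end{equation}
so it is a norm. It is unchanged when the nonzero entries of $b$ are moved without altering their order. The resulting space is finitely representable in $X$, and so it satisfies the same cotype inequality.

We recall a sliding argument that also goes back to Brunel and Sucheston. Suppose that a block of consecutive entries of $b$ has sum zero. Then replacing this block by zeros does not increase $\|b\|_\circ$. Indeed, move all later entries far to the right, and average the $R$ vectors obtained by shifting the block by $0,\ldots,R-1$ places. Each of these vectors has norm $\|b\|_\circ$. The averaged block has $\ell_1$-norm $O(1/R)$, so the claim follows by letting $R\to\infty$.

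For $a\in\R^{\cX}$, define
$$
\|a\|=\|b\|_\circ,\qquad\text{where }b=(a_1,a_2-a_1,\ldots,a_{nm}-a_{nm-1},0,\ldots).
$$
By \eqref{Sandwich}, \eqref{H1} holds with $H=1$. To check \eqref{H2}, cut $\cX$ just after each zero of $a$. This produces consecutive intervals $I_l$ and a corresponding decomposition $b=\sum_lb^l$. Every block $b^l$ has sum zero, except possibly the last one.

Consider a sum $\sum_l\pm b^l$. Up to a global sign, the last block has sign $+$. The sum then equals $2b'-b$, where $b'$ is obtained from $b$ by deleting some zero-sum blocks. Its norm is therefore at most $3\|a\|$. The cotype inequality gives
$$
\Big(\sum_l\|b^l\|_\circ^p\Big)^{1/p}\le3C_X\|a\| .
$$

For $x\in I_l$, the entry $a_x$ is an initial partial sum of $b^l$. By \eqref{Sandwich}, $|a_x|\le4\|b^l\|_\circ$. In each cell with $0<d_i(a)\le m/4$, choose a point $x_i$ where $|a_x|$ is largest, so that $|\Sigma_i(a)|/d_i(a)\le|a_{x_i}|$. Each of these cells contains a zero of $a$, so each interval $I_l$ contains at most two of the points $x_i$. Thus \eqref{H2} holds with $\Gamma=24C_X$. Embedding $(\R^{\cX},\|\cdot\|)$ in $X$ with distortion at most $2$ completes the proof of (ii).

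For the last assertion of the theorem, (i) gives a bounded loss with $N(n)=\lceil C_Fn\exp(n^{1/(1+\theta)})\rceil$. On the other hand, (ii) shows that the loss is unbounded whenever $\log N(n)=o(n)$.
\end{proof}

\end{document}
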